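# Independent Natural Extension for Choice Functions: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Camp, Blackwell and Konek [11, Theorem 20] give a formula for the smallest epistemically independent product of $n$ coherent sets of desirable gamble sets, and a representation of it by products of sets of desirable gambles. **That theorem cannot be proved as stated, because it is false.** The representation fails for two two-valued variables, and the formula fails to be independent for three. This paper gives both counterexamples, and a short, self-contained proof of a corrected theorem. If the conditioning event may vary with the gamble, in the formula and in the definition of independence, then both assertions hold for every $n$. The unchanged formula gives the smallest many-to-one independent product. The smallest independent product in the original sense exists, and lies between the two.

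**Keywords:** choice function, set of desirable gamble sets, epistemic independence, natural extension, transversal

## 1. Introduction

A set of desirable gamble sets can record that one of several gambles is desirable without saying which. This makes such models as expressive as choice functions. It also makes them delicate to combine. An agent may hold that $f$ or $g$ is desirable whatever she learns about another variable, while allowing that *which* of them is desirable depends on what she learns.

Van Camp, Blackwell and Konek [11] ask for the least informative way of combining local models under epistemic independence. The proof of their main theorem overlooks the dependence just described. It also rests on three substantial earlier results: the natural extension and representation theorems of De Bock and De Cooman [4, 5], and De Cooman and Miranda's [6] independent natural extension for sets of desirable gambles.

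The corrected statement is Theorem 8 below, and its proof assumes none of these results. One short lemma about minimal transversals replaces the first two. Another, in which variables are summed out, replaces the third. The only outside facts used are Zorn's lemma and the existence of a point of least norm in a polytope. Section 5 contains the counterexamples, and the proofs follow the references.

The journal version [12] of [11] announces the *many-to-one* independent natural extension, the subject of Theorem 8(ii). Van Camp [10] has since listed irrelevance of learning and existence of an independent representation as separate readings of independence. I have seen only the abstract of [12] and the opening of [10]. I therefore cannot compare proofs with [12] in detail, and the failures described here may be known to its authors.

## 2. Sets of Desirable Gamble Sets

Let $\mathscr X$ be a finite non-empty set, $\mathscr L=\mathscr L(\mathscr X)$ the space of real functions (*gambles*) on it, and $\langle f,g\rangle:=\sum_x f(x)g(x)$. For gambles and for tuples of coefficients, "$>0$" means non-negative and not identically zero. The sets $\mathscr L_{>0}$ and $\mathscr L_{\le0}$ consist of the gambles with $f>0$ and $f\le0$. Write $\mathscr Q=\mathscr Q(\mathscr X)$ for the collection of finite non-empty subsets of $\mathscr L$.

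**Definition 1 ([4])** A set of desirable gamble sets $K\subseteq\mathscr Q$ is *coherent* if:

- K₀. $\emptyset\notin K$;
- K₁. $A\in K$ implies $A\setminus\{0\}\in K$;
- K₂. $\{f\}\in K$ whenever $f>0$;
- K₃. if $A,B\in K$ and $(\lambda_{f,g},\mu_{f,g})>0$ for all $(f,g)\in A\times B$, then $\{\lambda_{f,g}f+\mu_{f,g}g: f\in A,\ g\in B\}\in K$;
- K₄. $A\in K$ and $A\subseteq B\in\mathscr Q$ imply $B\in K$.

**Definition 2** A set of desirable gambles $D\subseteq\mathscr L$ is *coherent* if:

- D₁. $0\notin D$;
- D₂. $\mathscr L_{>0}\subseteq D$;
- D₃. $f,g\in D$ and $(\lambda,\mu)>0$ imply $\lambda f+\mu g\in D$.

A coherent $D$ contains no $f\le 0$, since it would then contain $0$.

For $S\subseteq\mathscr L$, let $\operatorname{posi}(S)$ be the set of non-empty finite sums of strictly positive multiples of members of $S$. For $\mathscr A\subseteq\mathscr Q$, let $\operatorname{Posi}(\mathscr A)$ consist of the sets
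$$\Big\{\sum_{k=1}^m\lambda_k^{\mathbf f}f_k:\ \mathbf f=(f_1,\dots,f_m)\in A_1\times\dots\times A_m\Big\},$$
where $m\ge1$, $A_1,\dots,A_m\in\mathscr A$, and $(\lambda_1^{\mathbf f},\dots,\lambda_m^{\mathbf f})>0$ for each $\mathbf f$. Finally, put
$$\operatorname{Rs}(\mathscr A):=\{A\in\mathscr Q: B\setminus\mathscr L_{\le0}\subseteq A\text{ for some }B\in\mathscr A\},$$
$$\operatorname{Ex}(\mathscr A):=\operatorname{Rs}\big(\operatorname{Posi}(\mathscr A\cup\{\{f\}:f>0\})\big).$$

**Transversals and Representation** Call $T\subseteq\mathscr L$ a *transversal* of $\mathscr A$ if it meets every member of $\mathscr A$. Let $\mathbf D(\mathscr A)$ be the collection of coherent transversals of $\mathscr A$, and let $K_D:=\{A\in\mathscr Q:A\cap D\ne\emptyset\}$. A collection $\mathbf D$ of coherent sets of desirable gambles *represents* $K$ if $K=\bigcap_{D\in\mathbf D}K_D$, where the empty intersection is $\mathscr Q$.

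A coherent $K$ is *binary* if it has the form $K_D$, or equivalently, if each of its members includes a singleton that belongs to $K$. The *vacuous* model is $K_{\mathscr L_{>0}}$.

**Lemma 3 (Transversals)** *Suppose that $K\subseteq\mathscr Q$ satisfies K₂ and K₃. Then every transversal of $K$ that does not contain $0$ includes a coherent transversal of $K$.*

The two theorems of De Bock and De Cooman follow directly from this lemma.

**Corollary 4 (cf. [4, Theorem 10] and [5, Theorem 9])** *Let $\mathscr A,K\subseteq\mathscr Q$.*

*(i) $\mathbf D(\mathscr A)$ represents $\operatorname{Ex}(\mathscr A)$.*

*(ii) If $K$ is coherent, then $\mathbf D(K)$ is non-empty and represents $K$.*

*(iii) If $\mathbf D(\mathscr A)\neq\emptyset$, then $\operatorname{Ex}(\mathscr A)$ is the smallest coherent set of desirable gamble sets that includes $\mathscr A$.*

The proof of Lemma 3 is a form of the Lindenbaum argument for multiple-conclusion consequence relations; see Scott [9]. De Cooman, Van Camp and De Bock [8] and Campbell-Moore [1] give other treatments of representation, through logic and filters.

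## 3. Multivariate Sets of Desirable Gamble Sets

Let $N:=\{1,\dots,n\}$ with $n\ge1$, and let $\mathscr X_1,\dots,\mathscr X_n$ be finite and non-empty. For $O\subseteq N$, put $\mathscr X_O:=\prod_{j\in O}\mathscr X_j$. In particular, $\mathscr X_\emptyset$ is a single point and $\mathscr L(\mathscr X_\emptyset)=\mathbb R$. A gamble on $\mathscr X_O$ is also regarded as a gamble on $\mathscr X_N$ that ignores the other coordinates. *Events are always non-empty.* The indicator of an event $E$ is $\mathbb I_E$, and $\mathbb I_EA:=\{\mathbb I_Ef:f\in A\}$.

**Definition 5 (Independence)** For $K\subseteq\mathscr Q(\mathscr X_N)$, consider the condition
$$A\in K\iff\{\mathbb I_{E_f}f:f\in A\}\in K,\tag{1}$$
where $\emptyset\ne O\subseteq N$, $A\in\mathscr Q(\mathscr X_O)$, and each $E_f\subseteq\mathscr X_{N\setminus O}$ is an event. Call $K$

- *gamble-wise independent* if (1) always holds;
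- *independent* if (1) holds whenever all the $E_f$ are equal;
- *many-to-one independent* if (1) holds whenever all the $E_f$ are equal and $|O|=1$.

Each notion implies the next. The second is the epistemic subset independence of [11, Definition 17 and Equation (7)]. The first is the stronger requirement of [11, Equation (9)], credited there to a reviewer. Those definitions use events in $\mathscr X_I$ for any $I$ disjoint from $O$. This is equivalent, since such events are also events in $\mathscr X_{N\setminus O}$, and (1) is trivial for $O=N$. The term "many-to-one" comes from De Cooman, Miranda and Zaffalon [7].

**Products of Sets of Desirable Gambles** Given a coherent $D_j\subseteq\mathscr L(\mathscr X_j)$ for each $j\in N$, define for $O\subseteq N$
$$D_O=\bigotimes_{j\in O}D_j:=\operatorname{posi}\Big(\{\mathbb I_Eg: j\in O,\ g\in D_j,\ E\subseteq\mathscr X_{O\setminus\{j\}}\text{ an event}\}\cup\mathscr L(\mathscr X_O)_{>0}\Big).$$
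Thus $D_{\{j\}}=D_j$ and $D_\emptyset=\mathbb R_{>0}$.

**Lemma 6 (Summing out)** *For every $O\subseteq N$, $f\in\mathscr L(\mathscr X_O)$ and event $E\subseteq\mathscr X_{N\setminus O}$,*
$$\mathbb I_Ef\in D_N\iff f\in D_O.$$
*In particular, $D_N$ is coherent.*

These properties are due to De Cooman and Miranda [6] for conditioning on values; see De Bock [2] for conditioning on subsets. Coherence is usually obtained by summing against a product of separating mass functions; see [6, Lemma 2] and [3, Proposition 3]. Irrelevance is then a separate step, which in [3, Proposition 4] uses maximal sets of desirable gambles. The proof here borrows that product but leaves the variables in $O$ unsummed. One calculation then gives coherence, the marginals and independence.

## 4. Independent Natural Extension

Fix a coherent $K_j\subseteq\mathscr Q(\mathscr X_j)$ for each $j\in N$. A *product* of these is a coherent $K\subseteq\mathscr Q(\mathscr X_N)$ with $K\cap\mathscr Q(\mathscr X_j)=K_j$ for all $j$. Consider the two assessments
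$$\begin{aligned}
\mathscr A^{\otimes}&:=\big\{\mathbb I_EA:\ j\in N,\ A\in K_j,\ E\subseteq\mathscr X_{N\setminus\{j\}}\text{ an event}\big\},\\
\mathscr A^{*}&:=\big\{\{\mathbb I_{E_f}f:f\in A\}:\ j\in N,\ A\in K_j,\ \text{each }E_f\subseteq\mathscr X_{N\setminus\{j\}}\text{ an event}\big\},
\end{aligned}$$
and put
$$K^{\otimes}:=\operatorname{Ex}(\mathscr A^{\otimes}),\qquad K^{*}:=\operatorname{Ex}(\mathscr A^{*}),\qquad \mathbf P:=\Big\{\bigotimes_{j\in N}D_j:\ D_j\in\mathbf D(K_j)\text{ for all }j\Big\}.$$
In [11], $K^\otimes$ is written $\bigotimes_{j=1}^nK_j$ and $\mathbf P$ is written $\bigotimes_{j=1}^n\mathbf D(K_j)$.

**Claim 7 ([11, Theorem 20]; refuted in Section 5)** *$K^\otimes$ is the smallest independent product of $K_1,\dots,K_n$, and $\mathbf P$ represents it.*

The following holds instead.

**Theorem 8 (Independent natural extension)** *Let $K_1,\dots,K_n$ be coherent.*

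*(i) $K^*$ is their smallest gamble-wise independent product, and $\mathbf P$ represents it.*

*(ii) $K^\otimes$ is their smallest many-to-one independent product.*

*(iii) They have a smallest independent product $K^{\mathrm{ind}}$, and $K^\otimes\subseteq K^{\mathrm{ind}}\subseteq K^*$.*

*(iv) If $n\le2$, then $K^\otimes=K^{\mathrm{ind}}$. If every $K_j$ is binary, then $K^\otimes=K^{\mathrm{ind}}=K^*$.*

Part (i) is Claim 7 with $E_f$ in place of $E$ throughout. By (i) and (iii), Claim 7 itself holds for given local models exactly when $K^\otimes=K^*$.

## 5. Contrasting the Three Products

Each inclusion in Theorem 8(iii) can be strict, and each strict inclusion refutes one half of Claim 7.

**Failure of the Representation** Every non-binary local model gives a counterexample.

**Proposition 9** *Let $n=2$, let $K_1$ be vacuous on $\mathscr X_1=\{a,b\}$, and let $K_2$ be coherent. Then $\mathbf P$ represents $K^\otimes=K^{\mathrm{ind}}$ if and only if $K_2$ is binary.*

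For a concrete case, take
$$\mathscr X_2=\{H,T\},\qquad f:=(1,-1),\qquad K_2:=\operatorname{Ex}(\{\{f,-f\}\}).\tag{2}$$
The half-planes $\{g:2g(H)+g(T)>0\}$ and $\{g:g(H)+2g(T)>0\}$ are coherent transversals of this assessment. The first omits $-f$ and the second omits $f$. By Corollary 4, $K_2$ is coherent and contains neither $\{f\}$ nor $\{-f\}$, so it is not binary.

**Failure of Independence** With a third variable, $K^\otimes$ need not be an independent product at all.

**Example 1** Keep $K_1$ vacuous on $\{a,b\}$, and keep $K_2$ as in (2). On $\mathscr X_3=\{u,v\}$, let
$$d:=(2,-1),\qquad d':=(-1,2),\qquad K_3:=\operatorname{Ex}(\{\{d\},\{d'\}\}).$$
This $K_3$ is coherent, because $\{g:g(u)+g(v)>0\}$ contains $d$ and $d'$. List $\mathscr X_{\{1,2\}}$ in the order $aH,aT,bH,bT$, and define
$$h^+:=(3,-3,2,-1),\qquad h^-:=(-3,3,-1,2),\qquad A:=\{h^+,h^-\}.$$
I show that $A\in K^\otimes$ but $\mathbb I_{\{u\}}A\notin K^\otimes$. This violates independence for $O=\{1,2\}$.

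*The set $A$ belongs to $K^\otimes$.* With $G:=\{au,av,bu\}\subseteq\mathscr X_{\{1,3\}}$, the following identities hold on $\mathscr X_N$:
$$h^+=3\,\mathbb I_Gf+\mathbb I_{\{bH\}}d'+\mathbb I_{\{bT\}}d,\qquad h^-=-3\,\mathbb I_Gf+\mathbb I_{\{bH\}}d+\mathbb I_{\{bT\}}d'.$$
A coherent transversal of $\mathscr A^\otimes$ contains $\mathbb I_Gf$ or $-\mathbb I_Gf$, and it contains all four terms involving $d$ or $d'$. It therefore contains $h^+$ or $h^-$. By Corollary 4(i), $A\in K^\otimes$.

*The set $\mathbb I_{\{u\}}A$ does not.* For $t\in\{1,3\}$, define weights $w_t$ on $\mathscr X_N$ by

| $w_t$ | $aH$ | $aT$ | $bH$ | $bT$ |
|---|---|---|---|---|
| $u$ | $5+t$ | $5$ | $1$ | $5$ |
| $v$ | $5$ | $9$ | $1$ | $5$ |

The set $D:=\{h:\langle w_1,h\rangle>0\text{ and }\langle w_3,h\rangle>0\}$ is coherent, and it has two further properties.

- In each column, either entry is less than twice the other. Hence $\mathbb I_Ed$ and $\mathbb I_Ed'$ lie in $D$ for every event $E\subseteq\mathscr X_{\{1,2\}}$.
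- The number $\langle w_t,\mathbb I_{\{x\}}f\rangle$ equals $t$ for $x=au$, and $-4$ for the other three $x\in\mathscr X_{\{1,3\}}$. Hence $\mathbb I_Ef\in D$ for $E=\{au\}$, and $-\mathbb I_Ef\in D$ for every other event $E\subseteq\mathscr X_{\{1,3\}}$.

So for $j=2,3$ and every event $E\subseteq\mathscr X_{N\setminus\{j\}}$, the coherent set $\{g\in\mathscr L(\mathscr X_j):\mathbb I_Eg\in D\}$ is a transversal of the assessment that generates $K_j$. By Corollary 4(i), it is a transversal of $K_j$. For the vacuous $K_1$ this follows from D₂. Hence $D\in\mathbf D(\mathscr A^\otimes)$. However,
$$\langle w_1,\mathbb I_{\{u\}}h^+\rangle=18-15+2-5=0,\qquad\langle w_3,\mathbb I_{\{u\}}h^-\rangle=-24+15-1+10=0.$$
Thus $D$ misses $\mathbb I_{\{u\}}A$, and Corollary 4(i) gives $\mathbb I_{\{u\}}A\notin K^\otimes$.

## 6. Discussion

The error in [11] is at the end of part (ii) of the proof of Theorem 20. For $D\in\mathbf D(\mathscr A^\otimes)$ with marginals $M_j:=D\cap\mathscr L(\mathscr X_j)$, that step infers $K_{\bigotimes_jM_j}\subseteq K_D$ from [11, Proposition 19]. The inference requires $K_D$ to include the assessment built from the models $K_{M_j}$. It is only known to include the one built from the models $K_j$, which may be smaller.

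Two consequences drawn in [11] fail with the theorem. Proposition 22 there says that $K^\otimes$ is gamble-wise independent, which Proposition 9 and Theorem 8(i) rule out. Proposition 21 there says that $\otimes$ is associative. But by the two-variable case of Theorem 8, $(K_1\otimes K_2)\otimes K_3$ contains both or neither of the sets $A$ and $\mathbb I_{\{u\}}A$ of Example 1, whereas $\bigotimes_{j=1}^3K_j$ contains exactly one.

Computing with the representation $\mathbf P$ still yields an independent product, namely $K^*$. It is the most conservative one under the gamble-wise requirement. For $n\ge3$, I do not have a comparable closed formula for $K^{\mathrm{ind}}$.

## Supplementary Material: Proofs

**Proof of Lemma 3.** The members of $K$ are finite, so the intersection of a non-empty chain of transversals is a transversal. By Zorn's lemma, the given transversal includes a minimal one, $D$. It satisfies D₁ by hypothesis and D₂ by K₂.

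For D₃, let $f,g\in D$ and $(\lambda,\mu)>0$. By minimality, there are $A,B\in K$ with $A\cap D=\{f\}$ and $B\cap D=\{g\}$. Apply K₃ to $A$ and $B$ as follows. Send the pair $(f,g)$ to $\lambda f+\mu g$. Every other pair has a component outside $D$; send the pair to that component, using coefficients $(1,0)$ or $(0,1)$. The resulting set belongs to $K$, so it meets $D$. Its only element that can lie in $D$ is $\lambda f+\mu g$. ∎

**Proof of Corollary 4.** (i) Put $\mathscr B:=\operatorname{Posi}(\mathscr A\cup\{\{f\}:f>0\})$. Any $D\in\mathbf D(\mathscr A)$ meets every member of $\mathscr B$: choose each $f_k$ in $A_k\cap D$ and use D₃. Since $D$ misses $\mathscr L_{\le0}$, it also meets every member of $\operatorname{Rs}(\mathscr B)=\operatorname{Ex}(\mathscr A)$.

Conversely, let $A\in\mathscr Q\setminus\operatorname{Ex}(\mathscr A)$. By the definition of Rs, the complement of $A\cup\mathscr L_{\le0}$ is a transversal of $\mathscr B$. The collection $\mathscr B$ includes $\mathscr A$ and satisfies K₂. It also satisfies K₃. Indeed, given two of its members, concatenate their generating lists. If the tuples $\mathbf f$ and $\mathbf g$ produce the gambles $f$ and $g$ with coefficient tuples $\alpha$ and $\beta$, give $(\mathbf f,\mathbf g)$ the coefficients $(\lambda_{f,g}\alpha,\mu_{f,g}\beta)>0$. Lemma 3 now yields some $D\in\mathbf D(\mathscr A)$ that misses $A$.

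(ii) By definition, $K\subseteq K_D$ for all $D\in\mathbf D(K)$. Let $A\in\mathscr Q\setminus K$. By K₁ and K₄, no member of $K$ is included in $A\cup\{0\}$, so the complement of that set is a transversal of $K$. Lemma 3 yields some $D\in\mathbf D(K)$ that misses $A$. This applies to $A=\{0\}$ by K₀ and K₁, so $\mathbf D(K)\neq\emptyset$.

(iii) For coherent $D$, the set $K_D$ is coherent: K₀ and K₄ are immediate, and K₁–K₃ follow from D₁–D₃ respectively. The axioms are preserved by intersections of non-empty families, so $\operatorname{Ex}(\mathscr A)$ is coherent by (i), and it includes $\mathscr A$. If $K\supseteq\mathscr A$ is coherent, then $\mathbf D(K)\subseteq\mathbf D(\mathscr A)$, so $K\supseteq\operatorname{Ex}(\mathscr A)$ by (i) and (ii). ∎

**Proof of Lemma 6.** Multiplication by $\mathbb I_E$ sends generators of $D_O$ to generators of $D_N$, which proves "$\Leftarrow$".

For "$\Rightarrow$", write $\mathbb I_Ef$ as a non-empty finite sum of terms $\mathbb I_{\{x\}}g$, each with an index $j\in N$, a point $x\in\mathscr X_{N\setminus\{j\}}$ and a gamble $g\in D_j$. This is possible because events and positive gambles can be split into points, and positive scalars can be absorbed into $g$.

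For each $j\notin O$, let $C_j$ be the convex hull of the gambles $g$ that occur with index $j$, together with the indicators of the points of $\mathscr X_j$. This polytope lies in $D_j$, so its point $p_j$ of least Euclidean norm is non-zero. For $g\in C_j$, the function $s\mapsto\|p_j+s(g-p_j)\|^2$ on $[0,1]$ is least at $0$, whence
$$\langle p_j,g\rangle\ge\|p_j\|^2>0 .$$
In particular, every value of $p_j$ is strictly positive.

Define the linear map $S:\mathscr L(\mathscr X_N)\to\mathscr L(\mathscr X_O)$ by
$$Sh:=\sum_{z\in\mathscr X_{N\setminus O}}h(\cdot,z)\prod_{i\notin O}p_i(z_i).$$
A term with index $j$ has image
$$S(\mathbb I_{\{x\}}g)=\begin{cases}\Big(\prod_{i\notin O}p_i(x_i)\Big)\,\mathbb I_{\{x_{O\setminus\{j\}}\}}\,g&\text{if }j\in O,\\[6pt] \langle p_j,g\rangle\Big(\prod_{i\notin O\cup\{j\}}p_i(x_i)\Big)\,\mathbb I_{\{x_O\}}&\text{if }j\notin O.\end{cases}$$
In both cases the image lies in $D_O$, so $S(\mathbb I_Ef)\in D_O$. As $S(\mathbb I_Ef)$ is a strictly positive multiple of $f$, it follows that $f\in D_O$.

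The case $O=\emptyset$, $f=0$ gives $0\notin D_N$. Axioms D₂ and D₃ hold by construction. ∎

**Proof of Theorem 8.** (i) The collection $\mathbf P$ is non-empty by Corollary 4(ii). Each of its members $\bigotimes_jD_j$ is coherent by Lemma 6. It is also a transversal of $\mathscr A^*$, since for $A\in K_j$ it contains $\mathbb I_{E_f}f$ for any $f\in A\cap D_j$. So $\mathbf P\subseteq\mathbf D(\mathscr A^*)$.

Conversely, given $D\in\mathbf D(\mathscr A^*)$, put
$$D_j:=\{g\in\mathscr L(\mathscr X_j):\mathbb I_Eg\in D\text{ for every event }E\subseteq\mathscr X_{N\setminus\{j\}}\}.$$
These sets inherit coherence from $D$, and $\bigotimes_jD_j\subseteq D$. If $D_j$ missed some $A\in K_j$, then each $f\in A$ would have an event $E_f$ with $\mathbb I_{E_f}f\notin D$, and $D$ would miss a member of $\mathscr A^*$. Hence $D_j\in\mathbf D(K_j)$, and $D$ includes a member of $\mathbf P$. By Corollary 4, $K^*$ is therefore coherent and represented by $\mathbf P$.

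For $O$, $A$ and $E_f$ as in (1), this representation and Lemma 6 give
$$\{\mathbb I_{E_f}f:f\in A\}\in K^*\iff A\text{ meets }\bigotimes_{j\in O}D_j\text{ for all choices of }D_j\in\mathbf D(K_j).$$
The right-hand side does not involve the events. Comparing with the choice $E_f=\mathscr X_{N\setminus O}$ proves (1). For $O=\{j\}$, the right-hand side says that $A\in K_j$, by Corollary 4(ii). So $K^*$ is a gamble-wise independent product. Any such product includes $\mathscr A^*$, and hence includes $K^*$ by Corollary 4(iii).

(ii) Since $\mathscr A^\otimes\subseteq\mathscr A^*$, Corollary 4(iii) shows that $K^\otimes$ is coherent and included in $K^*$. For $A\in\mathscr Q(\mathscr X_j)$ and an event $E\subseteq\mathscr X_{N\setminus\{j\}}$,
$$A\in K_j\ \Rightarrow\ \mathbb I_EA\in K^\otimes\ \Rightarrow\ \mathbb I_EA\in K^*\ \Rightarrow\ A\in K_j,$$
where the last step uses (i). These statements are therefore equivalent for every $E$, including $E=\mathscr X_{N\setminus\{j\}}$. So $K^\otimes$ is a many-to-one independent product. Any such product includes $\mathscr A^\otimes$, and hence $K^\otimes$.

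(iii) By (i), $K^*$ is an independent product. Coherence, the marginals and each instance of (1) are preserved by intersections. The intersection $K^{\mathrm{ind}}$ of all independent products is thus the smallest one. It is included in $K^*$, and it includes $K^\otimes$ by (ii).

(iv) If $n\le2$, every non-empty $O$ is a singleton or equals $N$, so independence and many-to-one independence coincide. If every $K_j$ is binary, then each member of $\mathscr A^*$ includes a singleton that belongs to $\mathscr A^\otimes$. By K₄, $\mathscr A^*\subseteq K^\otimes$, and so $K^*\subseteq K^\otimes$. ∎

**Proof of Proposition 9.** If $K_2$ is binary, apply Theorem 8(i) and (iv).

Otherwise, $K_2$ has an inclusion-minimal member $B$ with at least two elements. Partition $B$ into non-empty sets $B_a$ and $B_b$. Neither belongs to $K_2$, so by Corollary 4(ii) there are $D_a,D_b\in\mathbf D(K_2)$ that miss $B_a$ and $B_b$ respectively. The set
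$$D:=\{h:h(a,\cdot)\in D_a\}\cup\{h:h(a,\cdot)=0\text{ and }h(b,\cdot)\in D_b\}$$
inherits D₁–D₃ from $D_a$ and $D_b$.

For $A\in K_2$ and an event $E\subseteq\{a,b\}$, the set $D$ meets $\mathbb I_EA$: use a gamble in $A\cap D_a$ if $a\in E$, and one in $A\cap D_b$ if $E=\{b\}$. The members of $\mathscr A^\otimes$ that come from $K_1$ all contain a positive gamble. Hence $D\in\mathbf D(\mathscr A^\otimes)$.

But $D$ misses $\mathbb I_{\{a\}}B_a\cup\mathbb I_{\{b\}}B_b$, which belongs to $\mathscr A^*$. By Corollary 4(i), this set lies in $K^*\setminus K^\otimes$. Since $\mathbf P$ represents $K^*$, it does not represent $K^\otimes$. ∎
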